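\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\bv}{\mathbf v}
\newcommand{\sP}{\mathsf P}
\newcommand{\sk}{\mathsf k}
\title{Synchronized investment cycles in a mean-field electricity market with slowly ageing plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-run behavior of a free-entry version of the electricity market game of Bassi\`ere, Dumitrescu and Tankov, with gas and wind generation, an endogenous gas price and constant data. Suppose that gas plants age slowly and serve their full life, and that wind capital is recoverable. The sign of one explicit coefficient, assumed nonzero, then decides the fate of every equilibrium. If gas plants are mid-merit, a market without wind converges to its stationary state. With wind and a sufficiently elastic gas supply, no other initial fleet leads to the stationary state, and the equilibrium tends to a periodic cycle. For a generic initial fleet and slow enough ageing, the entire gas fleet is in the limit built at a single instant, once per plant lifetime. With sunk wind capital and optimal exit, we prove that these waves form from a slightly overbuilt fleet and last for at least a long finite time.
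\end{abstract}

\section{Introduction}
Many scenarios for the decarbonization of electricity end in the same configuration: renewables supply most of the energy, and a fleet of gas plants covers the peaks. This is also where the simulations of \citet{BDT} end. These authors describe the transition as a mean-field game of entry and exit, with peak and off-peak prices, endogenous fuel prices, construction times and finite plant lifetimes. On a finite horizon they prove that an equilibrium exists and that its prices are unique. Their results do not say what happens once the plants built during the transition have to be replaced. The usual answer is a stationary mix, in which the same share of the fleet is renewed every year.

This paper asks whether a competitive market reaches such a state. One might expect that it does, since the agents have perfect foresight, the game is monotone, and the equilibrium solves a concave planning problem. We show that the presence of renewables can have the opposite effect and concentrate all investment in gas into periodic waves.

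The mechanism is the following. A gas plant becomes more expensive with age, so it runs less off-peak while still serving the peak. Without wind, an old plant is a weaker competitor than a new one. A unit of retiring capacity is replaced, at the margin, by slightly less than one unit, and irregularities of the age distribution fade. With wind, the energy that an ageing plant no longer produces attracts wind farms, which also produce at the peak. An old plant, together with the wind it attracts, is then a \emph{stronger} competitor than a new one. Irregularities grow from one generation to the next, until construction stops altogether at some dates. Our main task is to describe the dynamics beyond this point, where linearization no longer applies.

We take an infinite horizon, constant data and free entry, and let a parameter $\eps$ measure the speed of ageing. The complete results concern a \emph{reduced game}, in which gas plants serve their full life $L$ and wind capital is recoverable. Under a nondegeneracy assumption on the stationary state and for small $\eps$, we prove the following in terms of an explicit coefficient $g$.
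\begin{itemize}
\item If $g<0$, every equilibrium converges to the stationary one. If $g>0$, every other equilibrium converges to a nonconstant $L$-periodic one (Theorem \ref{dich.thm}). The initial fleet is an arbitrary finite measure. For mid-merit gas plants, $g<0$ without wind, and $g>0$ with wind if gas supply is elastic enough (Proposition \ref{sign.prop}).
\item If $g>0$, construction concentrates near the minimum points of an explicit potential of the initial fleet. For a generic fleet and $\eps$ below a threshold depending on it, the limit has a single construction date per period (Theorem \ref{sync.thm}).
\end{itemize}

Two further results relax the assumptions. Theorem \ref{full.thm} treats the game with optimal exit and sunk wind capital, starting from a slightly overbuilt gas fleet. The waves form in a time of order $1/\eps$ and last at least until a time of order $\log(1/\eps)/\eps$. We do not prove that they last forever in this game. Theorem \ref{large.thm} removes the smallness of $\eps$ in the reduced game with a fixed gas price. Under an explicit condition on the ageing profile it excludes convergence to the stationary state, but it does not identify a limit.

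The rest of the introduction reviews related work. Section \ref{model.sec} describes the market, Section \ref{mfg.sec} defines the equilibria and states the results, and Section \ref{illus.sec} gives an example. The theorems are proved in the appendix.

\subsection{Literature review}

\paragraph{Mean-field games of entry and exit}
\citet{ADT} introduced the game between entering renewable producers and exiting conventional ones. \citet{BDT} added the features listed above, and \citet{DLT} added scenario uncertainty. These papers have a finite horizon and study the trajectories numerically. We use the price formation and the uniqueness argument of \citet{BDT}, the latter being a form of the monotonicity method of \citet{LL}. Free entry and the construction of an equilibrium from a planning problem follow \citet{H92} and \citet{LP}.

\paragraph{Investment cycles in electricity markets}
Booms and busts in plant construction appear in the simulations of \citet{Ford} and in the data examined by \citet{AL}. They are usually attributed to construction delays combined with imperfect expectations. Our cycles involve no forecasting error, and they occur with or without a construction delay.

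\paragraph{Vintage capital}
It is well known that age structure can make optimal investment fluctuate. \citet{BR} relate oscillations to non-exponential depreciation, gestation lags and learning by doing, and theirs is the closest earlier work: the idea that capital whose productivity rises with age is destabilizing belongs to it. \citet{MRR} show in discrete time that optimal age distributions need not converge. Replacement echoes are studied by \citet{BGL} and \citet{JT}, and a continuous-time forestry model with measure-valued states by \citet{FFF}. In our model every plant deteriorates on average, and the rising profile is created by the response of another technology. Moreover, an echo repeats an irregularity of the initial data, whereas here an arbitrarily small irregularity can grow into a single atom. We do not know of an earlier theorem of this kind, or of an earlier description of the limits of all equilibria in such an unstable continuous-time model. The selection of the date by a potential resembles the formation of a single shock per period in the Burgers equation \citep{Hopf}.

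\paragraph{Long-time behavior of mean-field games}
For monotone second-order games on the torus, \citet{CP} prove exponential convergence to the stationary state when the discount rate is small. Our game is monotone, but no diffusion acts on the age variable. Its cycles occur at every positive discount rate, provided that ageing is slow enough for that rate.

\section{The model}\label{model.sec}

\subsection{Power plants}
We keep two technologies, gas and wind. Demand, carbon price and capital costs are constant, the horizon is infinite and the discount rate is $\rho>0$. A gas plant is commissioned $T_0\geq0$ years after it is ordered and operates for at most $L$ years. We set $\beta=e^{-\rho L}$. Under perfect foresight we may label plants by their commissioning date and count their age $a$ from it. New plants can be commissioned from $t=0$ on.

Let $\nu(dt)$ be the gas capacity commissioned during $dt$. Its restriction $\nu_0$ to $(-L,0)$ is a given finite measure, the \emph{initial fleet}. We write $S$ for the support of its restriction to $[0,\infty)$. In \citet{BDT} new plants come from a finite pool of projects, which cannot sustain a market forever. We replace the pool by free entry, all projects starting from the same cost state.

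\subsection{Conventional producers}
The price vector $P=(P^p,P^{op},P^f)$ contains the peak, off-peak and gas prices. Peak and off-peak hours have positive weights $c_p+c_{op}=1$. As in \citet{BDT}, a plant with cost state $z\geq 0$ produces $F(P^j-fP^f-c^C-z)$ in period $j\in\{p,op\}$ and earns
$$
\varpi(P,z)=\sum_{j}c_j\,G(P^j-fP^f-c^C-z),\qquad G(x)=\int_0^xF(y)\,dy .
$$
Here $f>0$ is the conversion ratio and $c^C\geq0$ is the carbon cost. The offer function $F$ is smooth and nondecreasing, vanishes on $(-\infty,0]$ and equals $1$ for large arguments. The cost states of different plants are independent and follow
$$
dZ_a=\eps k(\theta-Z_a)\,da+\eps\delta\sqrt{Z_a}\,dW_a,\qquad Z_{-T_0}=z_0\in[0,\theta),
$$
with $k>0$ and $\delta\geq0$. A plant thus starts with a low cost, which reverts upwards. We put $\pi(a,P)=\mathbb E[\varpi(P,Z_a)]$.

A plant costs $K>0$, valued at commissioning, and pays $\kappa\geq0$ per unit of time until it closes. Its closing age $\tau$ belongs to the set $\mathcal T$ of randomized stopping times of $Z$ with values in $[0,L]$. This set is compact and metrizable in the topology of \citet{BC}. Given a price path, a plant commissioned at $s$ gains
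$$
J(s,\tau)=\mathbb E\int_0^\tau e^{-\rho a}\mathbf 1_{s+a\geq0}\,\big(\varpi(P_{s+a},Z_a)-\kappa\big)\,da .
$$
A \emph{plan} is a measure $\Gamma$ on $(-L,\infty)\times\mathcal T$ whose first marginal $\nu$ extends $\nu_0$ and satisfies $\int e^{-\rho t}\nu(dt)<\infty$. At date $t$ and price $P$, the fleet earns
$$
\Pi_t(P)=\int\mathbb E\big[\mathbf 1_{0\leq t-s<\tau}\big(\varpi(P,Z_{t-s})-\kappa\big)\big]\,\Gamma(ds,d\tau).
$$

\subsection{Renewable producers}
We measure wind capacity by its expected output. One unit earns $\be\cdot P$, where $\be=(c_p,c_{op},0)$. It has no operating cost, decays at rate $\sigma>0$ and costs $c_w/(\rho+\sigma)$, so that $c_w>0$ is its levelized cost. Investment $\omega(dt)$, with $\int e^{-\rho t}\omega(dt)<\infty$, yields the output $R_t=\int_{[0,t]}e^{-\sigma(t-s)}\omega(ds)$. The value of entry is
$$
V^w(t)=\int_0^\infty e^{-(\rho+\sigma)a}(\be\cdot P_{t+a}-c_w)\,da .
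$$

\subsection{Price formation}
Let $D^p,D^{op}$ be the demands and $P^*$ the price cap. The baseline supply $F_0$ and the gas supply $\Phi$ are smooth, vanish at $0$ and have positive derivatives. Set
$$
B(P)=\sum_jc_j\int_0^{P^j}(F_0(y)-D^j)\,dy+\int_0^{P^f}\Phi(y)\,dy,\qquad \mathcal B=[0,P^*]^2\times[0,P^*/f].
$$
As in Proposition 1 of \citet{BDT}, the electricity and gas markets clear at
\begin{equation}\label{clear.eq}
P_t=\arg\min_{P\in\mathcal B}\big\{B(P)+\Pi_t(P)+R_t\,\be\cdot P\big\}.
\end{equation}

\section{Entry and exit mean-field game}\label{mfg.sec}

\subsection{Definition and properties of Nash equilibrium}
\begin{definition}
An equilibrium of the \emph{full game} is a triple $(\Gamma,\omega,P)$ satisfying \eqref{clear.eq} and the following conditions.
\begin{itemize}
\item[i.] For $\Gamma$-almost every $(s,\tau)$, the rule $\tau$ maximizes $J(s,\cdot)$.
\item[ii.] For $t\geq0$, $\max_\tau J(t,\tau)\leq K$, with equality on $S$.
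\item[iii.] For $t\geq0$, $V^w(t)\leq0$, with equality on the support of $\omega$.
\end{itemize}
\end{definition}

The reduced game differs in two ways. First, $\tau=L$, which is optimal anyway if $\kappa=0$. Second, wind capital is recovered in full on exit, so that wind has only the flow cost $c_w$. In the terms of \citet{BDT}, its lifetime is infinite and its scrap value equals its capital cost. Then $\be\cdot P_t\leq c_w$, and $R_t\geq0$ is the multiplier of this constraint. Call a finite measure $m$ on the ages $[0,L]$ a \emph{fleet}, and put
$$
\sP(m)=\arg\min_{P\in\mathcal P}\Big\{B(P)+\int\pi(a,P)\,m(da)\Big\},\qquad\mathcal P=\{P\in\mathcal B:\be\cdot P\leq c_w\}.
$$
The fleet $m_t$ at date $t$ is the image of $\nu|_{(t-L,t]}$ under $s\mapsto t-s$. Its mass is denoted by $Q_t$.

\begin{definition}
An equilibrium of the \emph{reduced game} is a measure $\nu$ extending $\nu_0$, with $\int e^{-\rho t}\nu(dt)<\infty$, such that for the prices $P_t=\sP(m_t)$ the value of entry
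$$
V(t)=\int_0^Le^{-\rho a}\big(\pi(a,P_{t+a})-\bar p\big)\,da,\qquad\bar p=\kappa+\frac{\rho K}{1-\beta},
$$
is nonpositive on $[0,\infty)$ and vanishes on $S$.
\end{definition}

\begin{proposition}\label{exist.prop}
For every initial fleet, each game has an equilibrium, and its prices are unique up to a null set of dates.
\end{proposition}

\subsection{The stationary regime}
Put $\pi_0=\varpi(\cdot,z_0)$ and $\pi_1=k(\theta-z_0)\,\partial_z\varpi(\cdot,z_0)$. Without ageing, a capacity $Q$ leads to the price $\sP_0(Q)=\arg\min_{\mathcal P}(B+Q\pi_0)$, and a plant earns $r(Q)=\pi_0(\sP_0(Q))$. The function $r$ is continuous and nonincreasing. We make the following assumption, except in Theorem \ref{large.thm}.

\medskip\noindent\textbf{Assumption (A).} There is $\bar Q>0$ with $r(\bar Q)=\bar p$, and $\bar P=\sP_0(\bar Q)$ is interior to $\mathcal B$. Either $\be\cdot\bar P<c_w$ (the market is \emph{without wind}), or the wind output $\bar R$ is positive (the market is \emph{with wind}).
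\medskip

Let $\bar n=\bar Q/L$, $h_i=\nabla\pi_i(\bar P)$ and $H=\nabla^2(B+\bar Q\pi_0)(\bar P)$. Prices respond to supply through the matrix
\begin{equation}\label{M.eq}
M=H^{-1}\quad\text{without wind},\qquad M=H^{-1}-\frac{H^{-1}\be\be^\top H^{-1}}{\be^\top H^{-1}\be}\quad\text{with wind}.
\end{equation}
The second matrix is the inverse of the form $H$ restricted to $\be^\perp$. Define
$$
\chi=h_0^\top Mh_0,\qquad g=\frac{h_0^\top Mh_1}{\chi}.
$$
Since $\bar p>0$, a new plant burns gas, so $h_0$ is not parallel to $\be$ and $\chi>0$. To first order, a plant of age $a$ depresses the earnings of entrants as much as $1+\eps ga$ new plants do.

Write $x^j=\bar P^j-f\bar P^f-c^C-z_0$. We call gas \emph{mid-merit} if a new plant runs at full load at the peak and at partial load off-peak: $F(x^p)=1$, $q:=F(x^{op})\in(0,1)$ and $F'(x^{op})>0$.

\begin{proposition}\label{sign.prop}
Let gas be mid-merit. Without wind, $g<0$. With wind, $g>0$ if and only if
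\begin{equation}\label{crit.eq}
(1-q)\,\Phi'(\bar P^f)>f^2c_{op}(c_p+qc_{op})\,b,\qquad b=\frac{F_0'(\bar P^p)}{c_p}+\frac{F_0'(\bar P^{op})}{c_{op}},
\end{equation}
and in that case $\be^\top H^{-1}h_0>0$.
\end{proposition}
\begin{proof}
Let $\bv=c_{op}(0,1,-f)$ and let $H_0=\nabla^2B(\bar P)$, a diagonal matrix. As $F'(x^p)=0$, the vector $h_1$ is a negative multiple of $\bv$, and $H-H_0$ is a positive multiple of $\bv\bv^\top$. Also $h_0=c_p(1,0,-f)+q\bv$. Define $M_0$ from $H_0$ by \eqref{M.eq}. By the Sherman--Morrison formula, $M\bv$ is a positive multiple of $M_0\bv$, so $g$ has the sign of $-h_0^\top M_0\bv$.

Without wind, $h_0^\top H_0^{-1}\bv$ is a sum of two positive terms. With wind, $M_0=\bn\bn^\top/b+\mathrm{diag}(0,0,1/\Phi')$, where $\bn=(1/c_p,-1/c_{op},0)$. Hence
$$
h_0^\top M_0\bv=-(1-q)/b+f^2c_{op}(c_p+qc_{op})/\Phi',
$$
which gives \eqref{crit.eq}. Finally, $h_0^\top H^{-1}\bv$ and $\be^\top H^{-1}\bv$ are positive, so by \eqref{M.eq} the inequality $h_0^\top M\bv<0$ forces $\be^\top H^{-1}h_0>0$.
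\end{proof}

\subsection{Long-run behavior of the equilibrium}
\begin{theorem}\label{dich.thm}
Assume (A) and $g\neq0$. There are $\eps_0,C>0$, independent of the initial fleet, such that for $0<\eps<\eps_0$ the reduced game has a stationary equilibrium $n_\eps\,dt$, with $n_\eps=\bar n+O(\eps)$ and price $P^\circ$, and every equilibrium $\nu$ behaves as follows.
\begin{itemize}
\item[i.] If $g<0$, then for $t\geq L$ and $0\leq u\leq L$,
$$
|P_t-P^\circ|+|\nu((t,t+u])-n_\eps u|\leq Ce^{-|g|\eps t/2}.
$$
\item[ii.] If $g>0$ and $\nu_0\neq n_\eps\,dt$, there are a closed $L$-periodic set $\Sigma\neq\R$ and an $L$-periodic equilibrium $\nu^\infty$, carried by $\Sigma$, such that $\nu(\cdot+jL)\to\nu^\infty$ vaguely as $j\to\infty$. For compact $I\subset\R\setminus\Sigma$, $\nu(I+jL)=0$ for all large $j$. Moreover $P_{t+jL}\to P^\infty_t$ for all but countably many $t$, and
$$
\frac{d}{dt}P^\infty_t=-\eps\bar QMh_1+O(\eps^2)\neq0\qquad\text{for }t\notin\Sigma.
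$$
In particular, the prices do not converge.
\end{itemize}
\end{theorem}

To locate $\Sigma$, we first adjust the initial fleet to the size $\bar Q$. Let $\mu$ be the $L$-periodic measure of mass $\bar Q$ per period such that
$$
\mu((u,0))=\min\{\nu_0((u,0)),\bar Q\},\qquad-L\leq u<0 .
$$
An excess is thus removed from the oldest plants, and a shortfall is added as an atom at $0$. The \emph{potential} of $\nu_0$ is the continuous $L$-periodic solution, unique up to a constant, of
$$
\psi''-\rho\psi'=\mu-\bar n .
$$
Up to an increasing affine map, $\psi(t)$ is the discounted mean age of this fleet after date $t$ when plants are replaced one for one. We call $\nu_0$ \emph{regular} if $\psi$ has a single minimum point $t^*$ in $(-L,0]$ and one of the following holds:
\begin{itemize}
\item[(a)] $t^*<0$, and $\mu\geq n'\,dt$ near $t^*$ for some $n'>\bar n$;
\item[(b)] $\psi'(t^*-)<0<\psi'(t^*+)$.
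\end{itemize}

\begin{theorem}\label{sync.thm}
Assume (A), $g>0$ and $\eps<\eps_0$, and consider an equilibrium of the reduced game.
\begin{itemize}
\item[i.] Every construction date $t\in S$ satisfies $\psi(t)\leq\min\psi+C(\eps+e^{-g\eps t/2})$.
\item[ii.] If $\nu_0$ is regular, there is $\eps_1(\nu_0)>0$ such that for $\eps<\eps_1(\nu_0)$,
$$
\nu^\infty=Q_\eps\sum_{j\in\Z}\delta_{t_\eps+jL},\qquad Q_\eps=\bar Q+O(\eps),\qquad\lim_{\eps\to0}t_\eps=t^* .
$$
\item[iii.] Among the fleets with a positive continuous density on $[-L,0]$, the regular ones contain an open dense set for the uniform norm.
\end{itemize}
\end{theorem}

We next return to optimal exit and sunk wind capital. Put $T_\eps=\log(1/\eps)/(5g\eps)$.

\begin{theorem}\label{full.thm}
Assume (A) with wind, mid-merit gas and \eqref{crit.eq}. There is $c_0>0$ such that the equilibria of the full game have the following properties.
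\begin{itemize}
\item[i.] Let $\nu_0$ be regular, with a bounded density and a mass in $(\bar Q,\bar Q+c_0)$. For each $\eta>0$ there is $A$ such that, for small $\eps$, all gas plants commissioned during $[A/\eps,T_\eps]$ are commissioned within $\eta$ of $t^*+L\Z$. The prices differ from those of the reduced game by at most $e^{-1/\eps}$ in $L^2([0,T_\eps])$.
\item[ii.] Let $\eps<\eps_0$ and let $\nu_0$ be arbitrary. Suppose that gas plants serve their full life, and that gas is not eventually built at exactly the rate $n_\eps$. Then the construction of wind or of gas stops completely on arbitrarily late intervals.
\end{itemize}
\end{theorem}

The last result allows ageing of any speed.

\begin{theorem}\label{large.thm}
Consider the reduced game with a fixed gas price and any $\eps>0$. Let $n\,dt$, $n>0$, be a stationary equilibrium with positive wind output and electricity prices $P^\circ\in(0,P^*)^2$. Let $\phi(a)$ be the expected peak output minus the expected off-peak output of a plant of age $a$ at these prices. If $0<\phi'<\rho\phi$ on $[0,L]$, then equilibrium prices converge to $P^\circ$ only when $\nu_0=n\,dt$.
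\end{theorem}

\section{Illustration}\label{illus.sec}
Examples satisfying (A) are obtained by choosing $\bar P$, $\bar Q$ and $\bar R$, and then reading the demands, $\Phi(\bar P^f)$, $c_w$ and $K$ from the clearing and zero-profit conditions. Take $c_p=65/168$, $f=2$, $q=1/2$, $\bar Q=30$ GW, a gas price of $25$ euros per MWh, and a baseline supply of slope $0.1$ GW per euro per MWh. The plants burn $41.6$ GW of gas, and \eqref{crit.eq} holds when $\Phi'\geq1.44$, that is, when the elasticity of gas supply to the power sector is at least $0.87$.

Let the initial density be $\bar n(1+\alpha\cos\upsilon t)$, where the cosine has least period $L$ and $0<\alpha<1$. The potential is a negative multiple of $\cos(\upsilon t-\arctan(\rho/\upsilon))$, and the fleet is regular however small $\alpha$ is. For $L=30$ and $\rho=0.08$, and in the limit of slow ageing, the wave forms about $1.7$ years after the crest of the initial density. Between two waves, the off-peak price rises while the peak price and the gas price fall. All three jump back when the fleet is replaced.

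The example is not a calibration. With slow ageing the investment cycle is as large as it can be, but the price cycle is of order $\eps$, and synchronization takes many plant lifetimes.

\appendix
\section{Proof of the main results}

\subsection{Preliminary lemmas}
In this subsection we assume (A) and $g\neq0$, we take $\eps$ small, and $\nu$ is an equilibrium of the reduced game. The constants $c,C>0$ and those implied by $O(\cdot)$ do not depend on $\eps$, on time or on $\nu_0$. We write $\nu(dt-L)$ for the measure $I\mapsto\nu(I-L)$, and put
$$
\gamma=\eps gL .
$$
Since $\varpi$ is smooth and vanishes for $z\geq P^*$, Dynkin's formula gives, in $C^3(\mathcal B)$ and uniformly in $a\in[0,L]$,
\begin{equation}\label{exp.eq}
\pi=\pi_0+O(\eps),\qquad\partial_a\pi=\eps\pi_1+O(\eps^2),\qquad\partial_a^2\pi=O(\eps^2).
\end{equation}

For a fleet $m$ of mass $Q$, strong convexity gives $|\sP(m)-\sP_0(Q)|\leq C\eps Q$. By (A) there is therefore $c_0>0$ such that, when $|Q-\bar Q|\leq c_0$, the price $P=\sP(m)$ solves $\nabla B(P)+\int\nabla\pi(a,P)\,m(da)+R\be=0$. Here $R=0$ without wind, while $\be\cdot P=c_w$ and $R\geq\bar R/2$ with wind. Let $H_m$ be the Hessian of $B+\int\pi\,dm$ at $P$, and define $M_m$ from it by \eqref{M.eq}. By the implicit function theorem, the derivatives in the direction of a signed measure $\dot m$ are
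\begin{equation}\label{ift.eq}
\dot P=-M_m\int\nabla\pi\,d\dot m\qquad\text{and, with wind,}\qquad\dot R=-\frac{\be^\top H_m^{-1}}{\be^\top H_m^{-1}\be}\int\nabla\pi\,d\dot m .
\end{equation}
The same computation gives $r'(\bar Q)=-\chi$.

The fleets $m_t$ and the prices $P_t$ are right-continuous with left limits. So $V$ is Lipschitz and has one-sided derivatives. With $V'$ the right derivative, $U:=V'-\rho V$ equals
\begin{equation}\label{U.eq}
U(t)=-\big(\pi(0,P_t)-\bar p\big)+\beta\big(\pi(L,P_{t+L})-\bar p\big)-\int_0^Le^{-\rho a}\partial_a\pi(a,P_{t+a})\,da .
\end{equation}
At $s\in S$ the function $V$ attains its maximum $0$. Hence $U(s)\leq0$, and $U(s-)\geq0$ if $s>0$.

The first lemma shows that the total capacity is almost right from the first construction date on.

\begin{lemma}\label{bal.lm}
The set $S$ is unbounded and $t_0:=\min S<L$. There is $C_1$ such that $|Q_t-\bar Q|\leq C_1\eps$ for $t\geq t_0$, and $Q_{t_0-}\geq\bar Q-C_1\eps$ if $t_0>0$.
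\end{lemma}
\begin{proof}
Comparison with the price $0$ shows that $\int\pi(a,\sP(m))\,m(da)$ and $Qr(Q)$ are at most $-\min B$. Together with the estimate on $\sP(m)-\sP_0(Q)$, this gives, for every fleet and every age,
\begin{equation}\label{err.eq}
|\pi(a,\sP(m))-r(Q)|\leq C\min\{\eps(1+Q),\,\eps+1/Q\}\leq C\sqrt\eps .
\end{equation}
If $S$ were bounded or empty, the fleet would eventually be empty, and then $V>0$ because $r(0)>\bar p$.

Let $y_t=r(Q_t)-\bar p$, a bounded function. Let $\eta\geq\eps$ bound the left side of \eqref{err.eq} for all $m_t$, $t\geq t_0$. Then $U(t)=-y_t+\beta y_{t+L}+O(\eta)$ for $t\geq t_0$. While nothing is built, $Q$ does not increase and $y$ does not decrease. For $t\geq t_0$ let $s$ be the last point of $S$ in $[0,t]$, and for $t>t_0$ let $s'$ be the first point of $S$ in $[t,\infty)$. Then
$$
y_t\geq y_s\geq\beta y_{s+L}-C\eta,\qquad y_{t-}\leq y_{s'-}\leq\beta y_{(s'+L)-}+C\eta .
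$$
Taking the infimum and the supremum gives $|y_t|\leq C\eta$ for $t\geq t_0$. With $\eta=C\sqrt\eps$, and since $r$ is monotone with $r'(\bar Q)<0$, we find that $Q_t$ is close to $\bar Q$. By \eqref{err.eq} we may then take $\eta=C\eps$, which proves the bound on $Q_t$.

If $t_0>0$, then $U(t_0-)\geq0$ gives $\pi(0,P_{t_0-})\leq\bar p+C\eps$, and \eqref{err.eq} yields the bound on $Q_{t_0-}$. Some initial plants thus survive until $t_0$, so $t_0<L$.
\end{proof}

Call a fleet \emph{balanced} if its mass is within $C_1\eps$ of $\bar Q$. For balanced fleets $m,\tilde m$ and a smooth function $\varphi$, integrating \eqref{ift.eq} along the segment between them gives
\begin{equation}\label{diff.eq}
\varphi(\sP(m))-\varphi(\sP(\tilde m))=-\int\sk(a)\,(m-\tilde m)(da).
\end{equation}
The kernel $\sk(a)$ is the average of $\nabla\varphi^\top M_{m'}\nabla\pi(a,\cdot)$, evaluated at $\sP(m')$, over the fleets $m'$ of the segment. By \eqref{exp.eq},
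\begin{equation}\label{ker.eq}
\sk=\nabla\varphi(\bar P)^\top Mh_0+O(\eps\|\varphi\|_{C^2}),\qquad
\sk'=\eps\nabla\varphi(\bar P)^\top Mh_1+O(\eps^2\|\varphi\|_{C^2}).
\end{equation}
In particular, $\sk=\chi+O(\eps)$ and $\sk'=\eps\chi g+O(\eps^2)$ when $\varphi=\pi(a_0,\cdot)$ for some age $a_0$.

Applying \eqref{diff.eq} to consecutive dates of a partition shows that $\varphi(P_t)$ has locally bounded variation on $(t_0,\infty)$. As the mesh tends to zero, the kernel of the cell $(t_i,t_{i+1}]$ containing $t$ converges in $C^1$ to the kernel $\sk_t$ of the pair $(m_t,m_{t-})$. Dominated convergence gives
\begin{equation}\label{chain.eq}
-d\varphi(P_t)=\sk_t(0)\,\nu(dt)-\sk_t(L)\,\nu(dt-L)+\Big(\int\sk_t'\,dm_t\Big)dt .
\end{equation}

\begin{lemma}\label{second.lm}
Let $\zeta(dt)=\nu(dt)-(1+\gamma)\nu(dt-L)+\gamma\bar n\,dt$. On $(t_0,\infty)$,
\begin{equation}\label{dU.eq}
dU=\alpha_t\,\zeta(dt)-\beta\tilde\alpha_t\,\zeta(dt+L)+O(\eps^2)\big(\nu(dt-L)+\nu(dt)+dt\big),
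\end{equation}
where $\alpha_t,\tilde\alpha_t=\chi+O(\eps)$. The restriction of the measure $dU$ to $S\cap(t_0,\infty)$ is nonpositive.
\end{lemma}
\begin{proof}
For $\varphi=\pi(a_0,\cdot)$, the right side of \eqref{chain.eq} is $\sk_t(0)\zeta(dt)+O(\eps^2)(\nu(dt-L)+dt)$ by \eqref{ker.eq}. This handles the first two terms of \eqref{U.eq}. Up to a constant, the integral in \eqref{U.eq} equals
$$
\int_t^{t+L}e^{-\rho(s-t)}\big[\partial_a\pi(s-t,P_s)-\partial_a\pi(s-t,\bar P)\big]\,ds .
$$
The integrand and its derivative in $t$ are $O(\eps^2)$, so this function is Lipschitz with constant $O(\eps^2)$. This proves \eqref{dU.eq}.

On $S$, the jumps of $U$ are nonpositive, and $U=0$ at its continuity points. The non-atomic part of the derivative of a function of bounded variation vanishes on each of its level sets \citep[Proposition 3.92]{AFP}. The second claim follows.
\end{proof}

The next lemma is the key to the case $g>0$. It shows that a pause in construction is inherited by all later generations.

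\begin{lemma}\label{nest.lm}
If $g>0$, then $\nu(dt)\leq(1+2\gamma)\,\nu(dt-L)$ on $(t_0,\infty)$.
\end{lemma}
\begin{proof}
On $(t_0,t_0+L]$, let $\nu_j=\nu(\cdot+jL)$ for $j\geq-1$ and $\mathfrak m=dt+\sum_j2^{-j}\nu_j$. Let $v_j$ and $l$ be the densities of $\nu_j$ and $dt$ with respect to $\mathfrak m$, and put $z_j=v_j-(1+\gamma)v_{j-1}+\gamma\bar nl$. The masses of the $\nu_j$ are bounded, so $\sum_j(1+2\gamma)^{-j}v_j<\infty$ almost everywhere. By Lemma \ref{second.lm}, almost everywhere and for all $j\geq0$,
$$
v_j>0\quad\Longrightarrow\quad\alpha z_j-\beta\tilde\alpha z_{j+1}\leq C\eps^2(v_{j-1}+v_j+l).
$$
Fix a point where both properties hold, and suppose that $v_j>(1+2\gamma)v_{j-1}$ for some $j\geq0$. Then
$$
z_j\geq\frac{\gamma v_j}{1+2\gamma}+\gamma\bar nl\geq c\eps(v_{j-1}+v_j+l)>0 .
$$
Hence $\beta\tilde\alpha z_{j+1}\geq(\alpha-C\eps)z_j$, and $z_{j+1}\geq\beta^{-1/2}z_j$ for small $\eps$. It follows that
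$$
v_{j+1}=(1+\gamma)v_j+z_{j+1}-\gamma\bar nl\geq\Big(1+\gamma+\frac{\beta^{-1/2}\gamma}{1+2\gamma}\Big)v_j>(1+2\gamma)v_j .
$$
By induction this inequality holds for all later indices, which contradicts summability.
\end{proof}

We now compare two investment paths that break even on the same periodic set.

\begin{lemma}\label{comp.lm}
Let $\Sigma$ be a closed $L$-periodic set and $t_1\in\Sigma$. Let $\nu,\tilde\nu$ be any measures on $(t_1-L,\infty)$ carried by $\Sigma$, whose fleets are balanced for $t\geq t_1$ and whose entry values vanish on $\Sigma\cap[t_1,\infty)$. Put $x=\nu-\tilde\nu$, and let $\Omega=\Omega(t_1)$ be the supremum of $|x(I)|$ over the intervals $I=(u,u']\subset(t_1-L,\infty)$ of length at most $L$. For every such interval,
$$
|x(I+L)-(1+\gamma)x(I)|\leq C\eps^2\Omega .
$$
In particular, $\nu=\tilde\nu$ if $g>0$.
\end{lemma}
\begin{proof}
Let $\xi(t)=x((t_1-L,t])$, and for $t\geq t_1$ set
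$$
\Delta(t)=\xi(t)-\xi(t-L),\quad\bar\xi(t)=\frac1L\int_{t-L}^t\xi(u)\,du,\quad w(t)=\Delta(t)+\gamma\big(\bar\xi(t)-\xi(t-L)\big).
$$
With $\|\cdot\|$ the supremum norm on $[t_1,\infty)$, we have $\|\Delta\|\leq\|w\|+|\gamma|\Omega$. Put $E=\eps\|w\|+\eps^2\Omega$. After integration by parts, the integral in \eqref{diff.eq} for the two fleets at date $t$ is
\begin{equation}\label{parts.eq}
\sk(0)\Delta(t)+\int_0^L\sk'(a)\big(\xi(t-a)-\xi(t-L)\big)\,da .
\end{equation}
By \eqref{ker.eq}, this is $\chi w(t)+O(E)$ for $\varphi=\pi(a_0,\cdot)$, and $O(E)$ for $\varphi=\partial_a\pi(a_0,\cdot)$. Thus \eqref{U.eq} gives
$$
U(t)-\tilde U(t)=\chi\big(w(t)-\beta w(t+L)\big)+O(E).
$$
If $t$ is a limit of points of $\Sigma$ from the right, the left side vanishes. Otherwise $t\in[s,s')$, where $(s,s')$ is a component of $\R\setminus\Sigma$, with $s\geq t_1$ and $s'-s\leq L$. In this case $\int_s^{s'}e^{-\rho u}(U-\tilde U)\,du=0$, because $e^{-\rho u}U$ is the derivative of $e^{-\rho u}V$. On $[s,s')$ the functions $\xi$ and $\xi(\cdot\pm L)$ are constant, and $\bar\xi'=\Delta/L$. So $w$ and $w(\cdot+L)$ vary there by at most $|\gamma|\|\Delta\|=O(E)$.

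In both cases $|w(t)-\beta w(t+L)|\leq CE$. Hence $\|w\|\leq C\eps^2\Omega$ and $\|\Delta\|\leq C\eps\Omega$. The estimate now follows from
$$
x(I+L)-(1+\gamma)x(I)=\big[w-\gamma\bar\xi\,\big]_{u+L}^{u'+L}.
$$
If $g>0$, it implies $(1+\gamma)\Omega\leq(1+C\eps^2)\Omega$, so $\Omega=0$.
\end{proof}

The last lemma relates late construction dates to the initial fleet. For $s<u<s'\leq s+L$, let $\Lambda$ be zero outside $[s,s']$, and
$$
\Lambda(t)=\frac{1-e^{\rho(s-t)}}{1-e^{\rho(s-u)}}\ \text{ on }[s,u],\qquad\Lambda(t)=\frac{e^{\rho(s'-t)}-1}{e^{\rho(s'-u)}-1}\ \text{ on }[u,s'].
$$
This function increases from $0$ to $1$ and then decreases to $0$. The function $\Lambda'+\rho\Lambda$ equals a constant $a_1\geq1/(u-s)$ on the first interval, and a constant $-a_2\leq-c/(s'-u)$ on the second. If $\Theta$ is Lipschitz and $\Theta'$ has bounded variation, integration by parts gives
\begin{equation}\label{green.eq}
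\int\Lambda\,d(\Theta'-\rho\Theta)=a_1\big(\Theta(s)-\Theta(u)\big)+a_2\big(\Theta(s')-\Theta(u)\big).
\end{equation}

\begin{lemma}\label{hat.lm}
Let $g>0$, $s\geq t_0-L$ and $N\in\mathbb N\cup\{\infty\}$. If $s+jL$ and $s'+jL$ belong to $S$ for all integers $1\leq j\leq N$, then
$$
\int\Lambda\,d\nu\leq(\bar n+C\eps)\int\Lambda\,dt+Ce^{-N\gamma/2},
$$
where $C$ does not depend on $s,u,s'$.
\end{lemma}
\begin{proof}
Put $\Lambda_j=\Lambda(\cdot-jL)$, $\ell=\int\Lambda\,dt$, $Y_j=\int\Lambda_j\,d\nu$ and $X_j=Y_j-\bar n\ell$. Let
$$
z_j=\int\Lambda_j\,d\zeta=X_j-(1+\gamma)X_{j-1},\qquad j\geq1 .
$$
All these numbers are bounded by Lemma \ref{bal.lm}. Lemma \ref{nest.lm} gives $Y_j\leq(1+2\gamma)Y_{j-1}$ and $\zeta^+\leq\gamma\nu(dt-L)+\gamma\bar n\,dt$. Since $|\zeta|=2\zeta^+-\zeta$,
$$
\int\Lambda_j\,d|\zeta|\leq z_j^-+C\eps(Y_{j-1}+\ell).
$$
For $1\leq j\leq N$, formula \eqref{green.eq} and $V\leq0$ give $\int\Lambda_j\,dU\geq0$. By \eqref{dU.eq},
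$$
0\leq z_j-\beta z_{j+1}+C\eps(z_j^-+z_{j+1}^-)+C\eps^2(Y_{j-1}+\ell),
$$
and therefore $z_j^-\leq(\beta+C\eps)z_{j+1}^-+C\eps^2(Y_{j-1}+\ell)$. We iterate this up to $N$. As $(\beta+C\eps)(1+2\gamma)\leq\sqrt\beta$, we obtain
$$
z_j^-\leq C\eps^2(Y_{j-1}+\ell)+C\beta^{(N-j)/2}.
$$
Thus $X_j\geq\lambda X_{j-1}-C\eps^2\ell-C\beta^{(N-j)/2}$ for a number $\lambda=1+\gamma+O(\eps^2)$, which lies in $[e^{\gamma/2},\beta^{-1/4}]$. Dividing by $\lambda^j$ and summing gives $X_0\leq C\eps\ell+C\lambda^{-N}$. For $N=\infty$, let $N$ tend to infinity.
\end{proof}

\subsection{Proof of Theorem \ref{dich.thm}}
For a constant rate $n$ near $\bar n$, the value of entry is $\frac{1-\beta}{\rho}(r(nL)-\bar p)+O(\eps)$, and it is continuous in $n$. It therefore vanishes at some $n_\eps=\bar n+O(\eps)$. This gives the stationary equilibrium, whose fleet is balanced by Lemma \ref{bal.lm}.

\paragraph{Part i.} Suppose that $(s,s')$ is a component of $(t_0,\infty)\setminus S$. On it,
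$$
\zeta(dt)=-(1+\gamma)\nu(dt-L)+\gamma\bar n\,dt,\qquad\zeta(dt+L)\geq\gamma\bar n\,dt .
$$
So \eqref{dU.eq} gives $dU\leq\big((1-\beta)\chi\gamma\bar n+O(\eps^2)\big)dt$, and the coefficient is negative. As $U(s)\leq0$, the function $e^{-\rho t}V$ is strictly decreasing on $(s,s')$. This contradicts $V(s)=V(s')=0$, and hence $S=[t_0,\infty)$.

Apply Lemma \ref{comp.lm} with $\Sigma=\R$ and $\tilde\nu=n_\eps\,dt$. For $t\geq t_0$ it gives
$$
\Omega(t+L)\leq(1+\gamma+C\eps^2)\,\Omega(t)\leq e^{\gamma/2}\,\Omega(t).
$$
Since $\Omega\leq C$, this proves the estimate on $\nu$. By \eqref{diff.eq} and \eqref{parts.eq}, $|P_t-P^\circ|\leq C\Omega(t)$.

\paragraph{Part ii.} Let $\Sigma$ be the set of $t\in\R$ such that $t+jL\in S$ for all integers $j$ with $t+jL>t_0$. If $t\notin\Sigma$, some such point $t+jL$ has a $\nu$-null neighborhood in $(t_0,\infty)$. By Lemma \ref{nest.lm}, all its later translates by multiples of $L$ are null too. Hence $\Sigma$ is closed, and the claim about compact sets holds.

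By Lemma \ref{bal.lm}, the translates $\nu(\cdot+jL)$ are relatively compact for vague convergence on $\R$. Let $\nu^\infty$ be a limit point. It is carried by $\Sigma$. Along the subsequence, the fleets and prices converge at each $t$ such that neither $t$ nor $t-L$ is an atom of $\nu^\infty$. So the fleets of $\nu^\infty$ are balanced at these dates, and at all dates by right-continuity. In particular $\Sigma\neq\emptyset$. The entry values converge everywhere, so $V^\infty\leq0$ on $\R$ and $V^\infty=0$ on $\Sigma$.

Lemma \ref{comp.lm}, with $t_1\to-\infty$ in $\Sigma$, shows that any two limit points coincide. The translates therefore converge, and their limit is an $L$-periodic equilibrium. The formula for the derivative of $P^\infty$ follows from \eqref{ker.eq} and \eqref{chain.eq}, applied to the coordinate functions. We have $Mh_1\neq0$ because $g\neq0$.

Finally, suppose that $\Sigma=\R$. Then $V=0$ on $[t_0,\infty)$, and Lemma \ref{comp.lm} gives $\nu=n_\eps\,dt$ on $(t_0-L,\infty)$. As $\nu$ vanishes on $[0,t_0)$, this forces $t_0=0$ and $\nu_0=n_\eps\,dt$. \qed

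\subsection{Proof of Theorem \ref{sync.thm}}
\paragraph{Part i.} Let $\xi$ be the right-continuous distribution function of $\nu-\mu$ with $\xi(0-)=0$. By the definition of $\mu$,
\begin{align*}
|\xi(u)|&=(\nu_0((u,0))-\bar Q)^+\leq(Q_{t_0}-\bar Q)^+&&\text{for }t_0-L\leq u<0,\\
|\xi(u)|&=(\bar Q-\nu_0((u-L,0)))^+\leq(\bar Q-Q_{t_0-})^+&&\text{for }0\leq u<t_0,
\end{align*}
and $\xi(u)-\xi(u-L)=Q_u-\bar Q$ for $u\geq t_0$. By Lemma \ref{bal.lm}, $\xi=O(\eps)$ on $[t_0-L,t_0+L]$.

The oscillation of $\psi$ is bounded uniformly in $\nu_0$, so it suffices to consider $t\in S$ with $t>t_0$. Write $t=s+(N+1)L$ with $s\in(t_0-L,t_0]$. By Lemma \ref{nest.lm}, $s+jL\in S$ for $1\leq j\leq N+1$. So Lemma \ref{hat.lm} applies with $s'=s+L$ and any $u\in(s,s')$. Since $\Lambda$ has total variation $2$, we have $\int\Lambda\,d(\nu-\mu)=O(\eps)$. Using \eqref{green.eq} for $\psi$, we get
$$
(a_1+a_2)\big(\psi(s)-\psi(u)\big)=\int\Lambda\,d\mu-\bar n\int\Lambda\,dt\leq C\big(\eps+e^{-N\gamma/2}\big).
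$$
By periodicity and $NL\geq t-2L$, it follows that for all $u\in\R$,
\begin{equation}\label{eke.eq}
\psi(t)-\psi(u)\leq C\big(\eps+e^{-g\eps t/2}\big)\,\mathrm{dist}(u,t+L\Z).
\end{equation}
Choosing a minimum point for $u$ proves the claim.

\paragraph{Part ii.} Let $s\in\Sigma$. Taking $t=s+jL$ and $j\to\infty$ in \eqref{eke.eq} gives $\psi(s)-\psi(t^*)\leq C\eps\,\mathrm{dist}(s,t^*+L\Z)$. Thus, for any $\eta>0$, the set $\Sigma$ lies at distance less than $\eta$ from $t^*+L\Z$ when $\eps$ is small. In case (b), $\psi(s)-\psi(t^*)\geq c|s-t^*|$ near $t^*$, with $c$ depending on $\nu_0$. So $\Sigma=t^*+L\Z$ for small $\eps$.

In case (a), choose $\eta$ such that $\mu\geq n'\,dt$ on $(t^*-2\eta,t^*+2\eta)\subset(-L,0)$. The interval $(t^*-\eta,0)$ has $\mu$-mass at most $\bar Q-n'\eta$, so $\nu_0=\mu$ on it. If $t_0>0$, then $\nu_0([t_0-L,0))\geq\bar Q-C_1\eps$. Hence $t_0-L\leq t^*-\eta$ for small $\eps$, and this also holds if $t_0=0$. If $\Sigma$ had two points $s<s'$ in $(t^*-\eta,t^*+\eta)$, Lemma \ref{hat.lm} with $N=\infty$ would give $n'\leq\bar n+C\eps$. This is false for small $\eps$.

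In both cases $\Sigma$ has one point per period. Its mass is $\bar Q+O(\eps)$ because the fleets of $\nu^\infty$ are balanced.

\paragraph{Part iii.} We may restrict attention to fleets of mass different from $\bar Q$. The measure $\mu$ depends continuously on the density of $\nu_0$ in total variation per period, so $\psi'$ depends continuously on it in the uniform norm. In case (b) we have $t^*=0$, and the corner persists under small perturbations. In case (a), the relations $\mu=\nu_0$ and $\psi''>0$ persist near $t^*$, as does the lower bound on the density. So regularity is an open property.

We now prove density. Adding a small smooth periodic function $\varphi$ to $\psi$ amounts to adding $\varphi''-\rho\varphi'$, which has mean zero, to $\mu$. If the mass is less than $\bar Q$, this is achieved by the same change of $\nu_0$. We can thus arrange that $\psi'(0\pm)\neq0$, so that a minimum at $0$ is a strict corner. If the mass exceeds $\bar Q$, then $\mu$ vanishes on some interval $[-L,u_0]$ and equals $\nu_0$ on $(u_0,0)$. In this case $\psi$ is $C^1$ and $e^{-\rho t}\psi'$ is strictly decreasing on $[-L,u_0]$. So the minimum points lie in $(u_0,0)$, where $\psi$ can again be perturbed freely. In either case, pick a minimum point and subtract from $\psi$ a small smooth bump with a unique nondegenerate maximum there. The resulting fleet is regular. \qed

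\subsection{Proof of Proposition \ref{exist.prop}}
We treat the full game. For the reduced game, set $\tau=L$ and $\omega=0$, and replace $\mathcal B$ by $\mathcal P$. We maximize over $(\Gamma,\omega)$ the functional
$$
\int_0^\infty e^{-\rho t}\min_{P\in\mathcal B}\{B(P)+\Pi_t(P)+R_t\,\be\cdot P\}\,dt-\int_{[0,\infty)}e^{-\rho t}\Big(K\nu(dt)+\frac{c_w}{\rho+\sigma}\,\omega(dt)\Big).
$$
The minimum is nonpositive, as one sees by taking $P=0$. So the investment costs are bounded along a maximizing sequence. The initial part of $\Gamma$ has a fixed first marginal, and $\mathcal T$ is compact. We may thus assume that the initial parts converge weakly, and that the other parts and the measures $\omega$ converge vaguely.

The integrand defining $\Pi_t$ is continuous at $(s,\tau)$ unless $s=t$ or $\mathbb P(\tau=t-s)>0$. By Fubini's theorem, these exceptions form a null set of the limit plan for almost every $t$. Hence $\Pi_t$ and $R_t$ converge for almost every $t$. By Fatou's lemma and the lower semicontinuity of the costs, the limit is a maximizer.

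Define $P$ by \eqref{clear.eq}. Since this minimizer is unique, the functional may be differentiated in the direction of another pair with $P$ held fixed. So $\Gamma$ and $\omega$ maximize, respectively,
\begin{align*}
\mathcal G(\Gamma,P)&=\int e^{-\rho s}\big(J(s,\tau)-K\mathbf 1_{s\geq0}\big)\,\Gamma(ds,d\tau),\\
\mathcal W(R,P)&=\int_0^\infty e^{-\rho t}R_t(\be\cdot P_t-c_w)\,dt=\int e^{-\rho s}V^w(s)\,\omega(ds).
\end{align*}
As $J$ and $V^w$ are continuous, this is equivalent to the three equilibrium conditions.

Now let two triples satisfy \eqref{clear.eq}. We add the two inequalities given by the strong convexity of $B$ and integrate in time:
\begin{multline}\label{mono.eq}
c\int_0^\infty e^{-\rho t}|\hat P_t-P_t|^2dt\leq\big[\mathcal G(\hat\Gamma,P)-\mathcal G(\Gamma,P)\big]+\big[\mathcal G(\Gamma,\hat P)-\mathcal G(\hat\Gamma,\hat P)\big]\\
+\mathcal W(\hat R-R,P)+\mathcal W(R-\hat R,\hat P).
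\end{multline}
For two equilibria all four terms are nonpositive, which proves uniqueness. \qed

\subsection{Proof of Theorem \ref{full.thm}}
\paragraph{Part i.} Constants may now depend on $\nu_0$. Let $(\hat\Gamma,\hat R,\hat P)$ come from an equilibrium of the full game and $(\Gamma,R,P)$ from an equilibrium $\nu$ of the reduced game. Both satisfy \eqref{clear.eq}. Put $T=5T_\eps/4$.

We first show that $R$ is feasible with sunk capital until $T$. For small $\eps$ the initial mass exceeds $\bar Q+C_1\eps$, so $t_0>0$. As $\nu_0$ has no atoms, $Q_{t_0-}\leq Q_{t_0}$, and $m_{t_0-}$ is balanced. The proofs of Lemmas \ref{second.lm} and \ref{nest.lm} then apply at $t_0$ as well. Hence $\nu(dt)\leq(1+2\gamma)\nu(dt-L)$ on all of $[0,\infty)$, and up to time $T$ the measure $\nu$ has a density bounded by $Ce^{2g\eps T}=C\eps^{-1/2}$.

We also have $|Q_t-\bar Q|\leq c_0$ for all $t\geq0$. By \eqref{ift.eq}, $R_t$ satisfies a formula of the form \eqref{chain.eq}, with a bounded kernel such that $\sk_t'=O(\eps)$. By Proposition \ref{sign.prop}, $\sk_t(0)>0$ if $c_0$ is small. Therefore, on $(0,T]$,
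$$
-dR_t\leq C\eps\big(\nu(dt-L)+dt\big)\leq C\sqrt\eps\,dt\leq\sigma R_t\,dt .
$$
So the path that follows $R$ until $T$ and then decays is generated by a positive measure $\omega$. The optimality of $\hat R$ gives $\mathcal W(R-\hat R,\hat P)\leq Ce^{-\rho T}$.

Next we bound the value of the option to exit. Since $\pi_0(\bar P)>\kappa$, for small $c_0$ there is $z_1>z_0$ such that $\varpi(P_t,z)\geq\kappa$ for all $t\geq0$ and $z\leq z_1$. Until $Z$ reaches $z_1$, its drift is $O(\eps)$ and its quadratic variation is $O(\eps^2)$. By the exponential martingale inequality, it reaches $z_1$ before age $L$ with probability at most $e^{-c/\eps^2}$. Thus, at the prices $P$,
\begin{equation}\label{exit.eq}
J(s,\tau)\leq J(s,L)+Ce^{-c/\eps^2}\qquad\text{for all }s,\tau .
\end{equation}
In the full game, comparison with the price $0$ bounds the gross earnings of the fleet by $-\min B$ at each date. New plants break even, so $\int e^{-\rho s}\hat\nu(ds)\leq C$. The first term on the right of \eqref{mono.eq} is therefore at most $Ce^{-c/\eps^2}$. The second and third terms are nonpositive. We conclude that
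\begin{equation}\label{close.eq}
\int_0^{T_\eps+L}|\hat P_t-P_t|^2\,dt\leq Ce^{\rho T_\eps}\big(e^{-\rho T}+e^{-c/\eps^2}\big)\leq e^{-2/\eps}
\end{equation}
for small $\eps$.

Finally, let $\eta<L$. By Theorem \ref{sync.thm}, for $A$ large and $\eps$ small, $S\cap[A/\eps-2L,\infty)$ lies within $\eta/2$ of $t^*+L\Z$. Let $t\in[A/\eps,T_\eps]$ be at distance more than $\eta$ from $t^*+L\Z$. On $(t-\eta/2,t+\eta/2)$, the measures $\nu$ and $\nu(\cdot\pm L)$ vanish, so \eqref{dU.eq} gives $dU\geq c\eps\,dt$. Formula \eqref{green.eq} and $V\leq0$ then give $V(t)\leq-c_\eta\eps$ with $c_\eta>0$. By \eqref{exit.eq} and \eqref{close.eq}, the value of entry at $t$ in the full game is at most $V(t)+Ce^{-1/\eps}<0$. No plant is commissioned at such a date.

\paragraph{Part ii.} Suppose that the support of $\omega$ contains a half-line $[t_1,\infty)$. Differentiating $V^w=0$ gives $\be\cdot P_t=c_w$ there, so $P_t=\sP(m_t)$ for $t\geq t_1$. After a shift of time by $t_1$, $\nu$ is an equilibrium of the reduced game. Either its set $\Sigma$ is all of $\R$, and then $\nu=n_\eps\,dt$ after $t_1$ by the last step in the proof of Theorem \ref{dich.thm}, or gas construction stops on an interval in every late period. \qed

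\subsection{Proof of Theorem \ref{large.thm}}
Prices now have two coordinates. Put $\bn=(1/c_p,-1/c_{op})$, so that $\phi(a)=\bn\cdot\nabla\pi(a,P^\circ)$. Choose $\iota>0$ with $\iota\phi\leq\phi'\leq(\rho-\iota)\phi$, and suppose that $P_t\to P^\circ$.

The first step is a uniqueness property. Let $t_1\geq-\infty$, and let $x$ be a signed measure on $(t_1-L,\infty)$ such that $\|x\|:=\sup_{|I|\leq L}|x|(I)<\infty$, the supremum being over intervals. We claim that
\begin{equation}\label{renew.eq}
\int_{(t-L,t]}\phi(t-s)\,x(ds)=0\ \text{ for }t>t_1\qquad\Longrightarrow\qquad x=0 .
\end{equation}
Indeed, differentiating the identity and subtracting $\iota$ times the identity gives
$$
\phi(L)\,x(dt-L)=\phi(0)\,x(dt)+\Big(\int_{(t-L,t]}(\phi'-\iota\phi)(t-s)\,x(ds)\Big)dt,
$$
so that $\phi(L)\|x\|\leq\big(\phi(L)-\iota\int_0^L\phi\big)\|x\|$.

For large $t$, the price satisfies $\bn\cdot\big(\nabla B(P_t)+\int\nabla\pi(a,P_t)\,m_t(da)\big)=0$. As $\phi>0$, the capacity $Q_t$ is bounded. By \eqref{renew.eq}, every vague limit of the translates $\nu(\cdot+t)$, $t\to\infty$, is $n\,dt$. So $m_t$ tends to the stationary fleet $m^\circ$, the wind output is eventually positive, and $P_t=P^\circ+y_t\bn$ with $y_t\to0$.

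In the second step we show that there are no late pauses. The derivations of \eqref{chain.eq} and Lemma \ref{second.lm} apply near $m^\circ$. They give $dU\leq0$ on $S$ at late dates and, as $t\to\infty$,
\begin{align*}
-dy_t&=(d_0+o(1))\,\nu(dt)-(d_1+o(1))\,\nu(dt-L)+(d_2+o(1))\,dt,\\
dU&=-(\phi(0)+o(1))\,dy_t+(\beta\phi(L)+o(1))\,dy_{t+L}+o(1)\,dt .
\end{align*}
Here $(d_0,d_1,d_2)$ is a positive multiple of $(\phi(0),\phi(L),n\int_0^L\phi')$. Take a late window of length $L$, define $v_j$ and $l$ as in Lemma \ref{nest.lm}, and let $z_j$ be the density of $-dy_{\cdot+jL}$. Since $\beta\phi(L)<\phi(0)$, we can fix $\lambda\in(1,\phi(0)/(\beta\phi(L)))$ and $d_3\in(d_2/\lambda,d_2)$. If the window is late enough, then almost everywhere:
\begin{itemize}
\item $v_{j-1}=0<v_j$ implies $z_j>d_3l$;
\item $v_j>0$ and $z_j>d_3l$ imply $z_{j+1}\geq\lambda z_j$;
\item $z_{j+1}>\lambda d_3l$ implies $v_{j+1}>0$.
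\end{itemize}
So $v_{j-1}=0<v_j$ makes the sequence $z$ grow geometrically. This happens only on a null set, because $z_j\leq C(v_j+l)$ and $\sum_j\lambda^{-j}v_j$ is integrable. A late $\nu$-null interval would thus have null translates by all positive multiples of $L$, contrary to the convergence to $n\,dt$. Hence $V=0$ on a half-line.

In the third step we show that $y=0$ on any half-line where $V=0$ and $\|y\|=\sup|y|$ is small. There $U+(\rho-\iota)V=0$, which reads
$$
\phi(0)y_t=\beta\phi(L)y_{t+L}+\int_0^Le^{-\rho a}\big((\rho-\iota)\phi-\phi'\big)(a)\,y_{t+a}\,da+O(\|y\|^2).
$$
The weights on the right are nonnegative and add up to $\phi(0)-\iota\int_0^Le^{-\rho a}\phi(a)\,da$, so $\|y\|=0$.

In the last step we go back to time $0$. Let $t_1\geq0$ be minimal such that $P=P^\circ$ on $[t_1,\infty)$. By \eqref{renew.eq}, $\nu=n\,dt$ on $(t_1-L,\infty)$, so it remains to exclude $t_1>0$. In that case $V=0$ near $t_1$, and the continuity of $U$ gives $\pi(0,\tilde P)=\pi(0,P^\circ)$, where
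$$
\tilde P=P_{t_1-}=\sP(m^\circ+x_0\delta_L),\qquad x_0=\nu(\{t_1-L\}).
$$
Suppose that $x_0>0$. The derivative in the direction $\bn$ of the function minimized by $\tilde P$ increases with $P^p$, decreases with $P^{op}$, and equals $x_0\phi(L)>0$ at $P^\circ$. If $\tilde P^p\geq P^{\circ,p}$, then $\tilde P^{op}\leq P^{\circ,op}$ by the wind constraint, and $-\bn$ would be a feasible direction of descent. So $\tilde P^p<P^{\circ,p}$. Moreover, $\phi>0$ implies $P^{\circ,p}>P^{\circ,op}$ and $D^p>D^{op}$, and hence $\tilde P^{op}\leq\tilde P^p$.

Write $\pi(0,P)=\sum_jc_j\tilde G(P^j)$. The function $\tilde G$ is convex and nondecreasing, and $\tilde G'(P^{\circ,p})-\tilde G'(P^{\circ,op})=\phi(0)>0$. If $\tilde P^{op}\leq P^{\circ,op}$, monotonicity gives $\pi(0,\tilde P)<\pi(0,P^\circ)$. Otherwise both coordinates of $\tilde P$ lie in $(P^{\circ,op},P^{\circ,p})$, where $\tilde G$ is strictly below its chord. Since $\be\cdot\tilde P\leq\be\cdot P^\circ$, we get the same strict inequality. Both cases are contradictions, so $x_0=0$.

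The fleets and prices are therefore continuous at $t_1$, and the third step applies on a half-line starting before $t_1$. This contradicts the minimality of $t_1$. \qed

\end{document}
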